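# On the Attainability of the Solution Bound for the Algebraic Load Flow Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of solutions of the load flow equations depends on the topology of the power network. Chen and Mehta proved that, for every graph, the largest number of isolated complex solutions is the mixed volume of the Newton polytopes. Their proof combines Bernshtein's theorem with a polarization lemma. This paper gives a short direct proof that uses neither. We write down an admittance matrix for which the equations degenerate into triangular linear systems, one for each simplex in a triangulation of the adjacency polytope. A dimension count shows that no matrix gives more isolated solutions. The argument also shows that the mixed volume equals the normalized volume of the adjacency polytope, and that a symmetric lossless network attains the maximum.

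## 1. Introduction

The steady states of an alternating current network are the solutions of its load flow equations. A method that is meant to find all of them, such as homotopy continuation, needs to know how many there can be. Chen and Mehta [5] settled this question for the complex solutions of the algebraic form of the equations: on any graph, the Bernshtein–Kushnirenko–Khovanskii (BKK) bound is attained by some admittance matrix.

Their deduction is brief because the counting is done by Bernshtein's theorem [2], which gives the number of solutions when the coefficients are independent and avoid a certain hypersurface. Load flow coefficients come in conjugate pairs, so a polarization lemma is then needed to show that they can avoid this hypersurface.

The purpose of this paper is to replace the whole chain, Bernshtein's theorem included, by an elementary argument. It involves no generic coefficients, discriminants, Puiseux series or solutions at infinity. It quotes only the basic properties of mixed volume and two local facts about holomorphic maps, all stated in the appendices.

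Sec. 2 sets up the equations and reviews earlier work. Sec. 3 states and proves the theorem. Sec. 4, on which the proof does not depend, treats trees and generic networks. Sec. 5 concludes.

## 2. Algebraic formulation

We use the conventions of [5]. A network is an undirected graph $G=(B,E)$ on the buses $B=\{0,1,\dots,n\}$, $n\ge1$, with a loop at every bus. Edges other than loops are called **lines**. An **admittance matrix** on $G$ is a complex matrix $Y$, not necessarily symmetric, with $Y_{ij}\ne0$ exactly when $(i,j)\in E$. Bus $0$ is the reference bus, and $v_0=u_0$ is a fixed nonzero real number. Given injections $S_1,\dots,S_n$, the **algebraic load flow equations** are

$$
\sum_{j=0}^n Y_{ij}^*\,v_iu_j=S_i,\qquad \sum_{j=0}^n Y_{ij}\,u_iv_j=S_i^*\qquad(i=1,\dots,n),\tag{1}
$$

where $*$ denotes complex conjugation. These are $m=2n$ equations in the independent unknowns $v_1,\dots,v_n,u_1,\dots,u_n$. We write $\mathbb T=(\mathbb C\setminus\{0\})^m$ and $\mathbf i=\sqrt{-1}$.

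**Problem Statement.** For a fixed graph $G$, how many isolated solutions can (1) have in $\mathbb T$?

The bound $\binom{2n}{n}$, which ignores the topology, goes back to Baillieul and Byrnes [1] and to Li, Sauer and Yorke [11]. Chen and Mehta showed that the answer is the BKK bound [5, Theorems 1 and 2]. They also derived the adjacency polytope bound [5, Theorem 4], an instance of Kushnirenko's bound [10], and observed that the two agreed in all their experiments. Chen [3] later proved this equality using Bernshtein's criterion on initial systems. Davis and Chen [6] identified the adjacency polytope with the root polytope of a bipartite graph. Postnikov [12, §12] had described the simplices of such polytopes by spanning trees.

The closest precedent for our proof is the work of Chen, Korchevskaia and Lindberg [4, §3] on a different system, the Kuramoto equations. They triangulate its polytope using generic symmetric heights near $1$, and obtain one solution from each tree through the polyhedral homotopy of Huber and Sturmfels [8]. Lemmas 3 and 4 below follow the same plan. Their proof also invokes Kushnirenko's theorem, Sard's theorem and the parameter homotopy theorem. Here the loops of $G$ take over the role that central symmetry plays there, and explicit heights and phases remove every appeal to genericity. Our upper bound is a dimension count in the tradition of Khovanskii's Hilbert polynomial argument [9] and Wooley's elementary Bézout bound [14].

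## 3. The Maximum Number of Solutions

### 3.1. The BKK bound

Let $D$ be the bipartite graph with vertices $0,\dots,n$ and $0',\dots,n'$ and with an edge $ij'$ for every ordered pair $(i,j)\in E$ except $(0,0)$. We call $0$ and $0'$ the **roots**, and write $V$ for the set of the other $m$ vertices. Put $z_i=v_i$ and $z_{i'}=u_i$. Then (1) has one equation for each $p\in V$. It consists of a constant and one term $z_pz_q$ for each neighbor $q\sim p$ in $D$.

Let $\mathbf e_p$ $(p\in V)$ be the standard basis of $\mathbb R^V=\mathbb R^m$, and let $\mathbf e_0=\mathbf e_{0'}=\mathbf 0$. The Newton polytopes of (1) and the **adjacency polytope** are

$$
Q_p=\operatorname{conv}\bigl(\{\mathbf 0\}\cup\{\mathbf e_p+\mathbf e_q: q\sim p\}\bigr),\qquad \nabla_G=\operatorname{conv}\bigcup_{p\in V}Q_p .
$$

As in [3], the injections are taken to be nonzero in this definition, so that the polytopes depend on $G$ alone. The **BKK bound** and the **adjacency polytope (AP) bound** are

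$$
\beta_G=\operatorname{MV}(Q_p:p\in V),\qquad \mu_G=m!\operatorname{vol}(\nabla_G).
$$

Number the lines $1,2,3,\dots$ in any order, and set

$$
w_{ii}=1,\qquad w_{ij}=w_{ji}=1+2^{-k}\quad\text{if }\{i,j\}\text{ is line number }k .
$$

For an edge $ij'$ of $D$ we write $w(ij')=w_{ij}$.

**Theorem 1.** *Let $G$ be any graph as above.*

*(A) For all $Y$ and $S$, the system (1) has at most $\beta_G$ isolated solutions in $\mathbb T$.*

*(B) Let $S_1,\dots,S_n$ be nonzero, and put $S_0=1$. For every sufficiently small $t>0$, the admittance matrix*

$$
Y_{ij}=\mathbf i\,S_i^*\,t^{w_{ij}}\qquad((i,j)\in E)\tag{2}
$$

*gives exactly $\beta_G$ isolated solutions in $\mathbb T$, and they are nonsingular.*

*(C) $\beta_G=\mu_G$.*

Parts (A) and (B) contain the main result of [5]. There $S$ is chosen together with $Y$, whereas here it may be prescribed. If every $S_i$ equals $1$, then (2) is symmetric and purely imaginary, so the network is lossless.

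### 3.2. Solution bound via a dimension count

**Lemma 2.** *A polynomial map $P=(P_1,\dots,P_m):\mathbb C^m\to\mathbb C^m$ whose exponent vectors all lie in $\nabla_G$ has at most $\mu_G$ isolated zeros.*

*Proof.* Let $\zeta_1,\dots,\zeta_M$ be distinct isolated zeros. Choose polynomials $h_1,\dots,h_M$ such that $(h_r(\zeta_s))$ is the identity matrix. We claim that the products

$$
h_r\,P_1^{k_1}\cdots P_m^{k_m}\qquad(1\le r\le M,\ \ k_1,\dots,k_m\ge0)\tag{3}
$$

are linearly independent.

A linear relation has the form $\sum_r h_r\cdot g_r(P)=0$ with polynomials $g_r$. By local openness (Appendix B), every $c\in\mathbb C^m$ near $\mathbf 0$ has, for each $s$, a preimage $\eta_s$ near $\zeta_s$. The matrix $(h_r(\eta_s))$ is then close to the identity, and $\sum_r h_r(\eta_s)g_r(c)=0$ for all $s$. Hence every $g_r$ vanishes near $\mathbf 0$, and so identically. This proves the claim.

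Suppose the exponent vectors of the $h_r$ lie in $[0,\rho]^m$. Since $\nabla_G$ is convex and contains $\mathbf 0$, the products (3) with $k_1+\dots+k_m\le d$ have their exponent vectors in $d\nabla_G+[0,\rho]^m$. Their number is therefore at most the number of lattice points in this set. Placing a unit cube at each lattice point gives

$$
M\binom{d+m}{m}\le\operatorname{vol}\bigl(d\nabla_G+[0,\rho+1]^m\bigr).
$$

Dividing by $d^m$ and letting $d\to\infty$ yields $M/m!\le\operatorname{vol}(\nabla_G)$. ∎

### 3.3. Forests in the adjacency polytope

Let $\widehat K\subset\mathbb R^m\times\mathbb R$ be a polytope with projection $K\subset\mathbb R^m$. For $\alpha\in\mathbb R^m$, let $K^\alpha$ be the projection of the face of $\widehat K$ on which $(\mathbf a,h)\mapsto h-\langle\alpha,\mathbf a\rangle$ is smallest. We call $K^\alpha$ a **cell** if it has dimension $m$. The lower boundary of $\widehat K$ is the graph of a piecewise affine function on $K$. The cells are its finitely many $m$-dimensional pieces, and $\alpha$ is its gradient on $K^\alpha$. Thus

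$$
\operatorname{vol}(K)=\sum_{\text{cells}}\operatorname{vol}(K^\alpha).\tag{4}
$$

Form $\widehat\nabla_G$ by lifting $\mathbf 0$ to height $0$, lifting $\mathbf e_p+\mathbf e_q$ to height $w(pq)$ for each edge $pq$ of $D$, and taking the convex hull. We always set $\alpha_0=\alpha_{0'}=0$.

**Lemma 3.** *The polytope $\nabla_G$ has exactly $\mu_G$ cells. Each cell $\nabla_G^\alpha$ has the following properties.*

*(a) We have $\alpha_p+\alpha_q\le w(pq)$ on every edge of $D$. The edges where equality holds form a spanning forest $F$ with two components, one containing each root.*

*(b) Let $\pi(p)$ be the parent of $p\in V$ in $F$. The vectors $\mathbf b_p=\mathbf e_p+\mathbf e_{\pi(p)}$ have determinant $1$.*

*Proof.* Let $c$ be the minimum of $h-\langle\alpha,\mathbf a\rangle$ on $\widehat\nabla_G$. Then $c\le0$, and $\alpha_p+\alpha_q+c\le w(pq)$ on every edge. Let $F$ be the set of edges where equality holds. The cell is the convex hull of the points $\mathbf e_p+\mathbf e_q$ with $pq\in F$, together with $\mathbf 0$ if $c=0$.

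At most one of the two edges $ij'$ and $ji'$ of a line lies in $F$. If both did, we would have

$$
2<2w_{ij}=(\alpha_i+\alpha_{i'}+c)+(\alpha_j+\alpha_{j'}+c)\le2 .
$$

Now take the alternating sum of the heights along a path or cycle in $F$. It equals $\delta$ if the length is even and $1+\delta$ if it is odd, where $\delta$ is a signed sum of *distinct* numbers $2^{-k}$, one for each line used. So $|\delta|<1$, and $\delta\neq0$ if some line is used.

- Along a cycle, which has even length, the sum telescopes to $0$. But a cycle must use a line, because the edges $ii'$ are disjoint. Hence $F$ has no cycle.
- Along a path from $0$ to $0'$, which has odd length, the sum telescopes to $c\le0$. But $1+\delta>0$. Hence $F$ has no such path.

Thus $F$ is a forest on $m+2$ vertices that separates the roots, and so $|F|\le m$. A cell needs at least $m+1$ points. Therefore $c=0$, $|F|=m$, and $F$ has exactly two components. This proves (a).

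If $V$ is ordered with parents before children, the matrix of the $\mathbf b_p$ is triangular with unit diagonal. This proves (b). Each cell is thus a simplex of volume $1/m!$, and by (4) there are $\mu_G$ of them. ∎

### 3.4. One solution for each forest

**Lemma 4.** *For the matrix (2) and all sufficiently small $t>0$, the system (1) has at least $\mu_G$ nonsingular solutions in $\mathbb T$.*

*Proof.* Divide the two equations of bus $i$ by $-\mathbf iS_i$ and $\mathbf iS_i^*$ respectively. Because $w_{ij}=w_{ji}$, the system becomes

$$
\sum_{q\sim p}t^{w(pq)}z_pz_q=\sigma_p\quad(p\in V),\qquad\text{where }\sigma_i=\mathbf i,\quad\sigma_{i'}=-\mathbf i .
$$

Fix a cell $\nabla_G^\alpha$ with forest $F$, and substitute $z_p=t^{-\alpha_p}y_p$, where $y_0=y_{0'}=v_0$. The coefficient of $y_py_q$ is now $t^{w(pq)-\alpha_p-\alpha_q}$. By Lemma 3(a), it equals $1$ on $F$ and tends to $0$ with $t$ on every other edge.

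The products $x_p=y_py_{\pi(p)}$ are holomorphic coordinates on $\mathbb T$, since $y_p=x_p/y_{\pi(p)}$ recovers $y$ from the roots outward. In these coordinates the limiting system is

$$
x_p+\sum_{q\text{ a child of }p}x_q=\sigma_p\qquad(p\in V).
$$

It is linear and triangular with unit diagonal. Let $N_p$ be the number of descendants of $p$, counting $p$ itself. Every child $q$ of $p$ has $\sigma_q=-\sigma_p$, and $N_p$ exceeds the sum of the children's $N_q$ by $1$. So the solution is

$$
x_p=\sigma_pN_p\ne0 .
$$

The limiting system therefore has a nonsingular solution in $\mathbb T$. By the implicit function theorem, it persists as a nonsingular solution $y(t)\in\mathbb T$ for small $t>0$, and $y(t)$ converges to it as $t\to0$. The corresponding solution $z(t)$ of (1) satisfies

$$
\frac{\log|z_p(t)|}{\log t}\longrightarrow-\alpha_p\qquad(p\in V).
$$

Different cells have different $\alpha$, so for small $t$ the $\mu_G$ cells give distinct solutions. ∎

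### 3.5. Computing the BKK bound

The same forests determine the mixed volume, through the mixed subdivision identity familiar from [8].

**Lemma 5.** $\beta_G=\mu_G$.

*Proof.* Since $Q_p\subseteq\nabla_G$, monotonicity gives $\beta_G\le\mu_G$.

For the converse, lift each $Q_p$ to $\widehat Q_p\subseteq\widehat\nabla_G$ with the same heights. Apply (4) to $\widehat K=\sum_p\lambda_p\widehat Q_p$, where all $\lambda_p>0$. A linear function is minimized on a Minkowski sum one summand at a time. Hence $K^\alpha=\sum_p\lambda_pQ_p^\alpha$, and the finite set $A$ of those $\alpha$ for which this is a cell does not depend on $\lambda$. Comparing coefficients of $\prod_p\lambda_p$ in (4) gives

$$
\beta_G=\sum_{\alpha\in A}\operatorname{MV}(Q_p^\alpha:p\in V),
$$

a sum of nonnegative terms.

If $\nabla_G^\alpha$ is a cell, then $Q_p^\alpha$ contains the segment $[\mathbf 0,\mathbf b_p]$ by Lemma 3(a). By Lemma 3(b), $\alpha$ then belongs to $A$ and its term is at least $1$. There are $\mu_G$ such $\alpha$, so $\beta_G\ge\mu_G$. ∎

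*Proof of Theorem 1.* Lemma 5 is (C), and together with Lemma 2 it gives (A). For the matrix (2) with $t$ small, Lemmas 5, 4 and 2 give

$$
\beta_G=\mu_G\le\#\{\text{nonsingular solutions in }\mathbb T\}\le\#\{\text{isolated solutions in }\mathbb T\}\le\mu_G ,
$$

which is (B). ∎

Connectedness was not assumed. If $G$ is disconnected, there are no cells and all these numbers are zero.

## 4. Solution count for certain power networks

### 4.1. Trees

If $G$ is a tree, it has $n$ lines. A forest from Lemma 3 has $2n$ edges, so it consists of the $n$ edges $ii'$ and exactly one edge from each line. Conversely, each such choice determines $\alpha$, working outward from bus $0$. On the unused edge of a line $\{i,j\}$ we then have $\alpha_p+\alpha_q\le2-w_{ij}<w_{ij}$, so the choice gives a cell. The maximum is therefore $2^n$, as computed in [5] and proved for $\mu_G$ in [6, Corollary 14].

**Example.** Take the path with first line $\{0,1\}$ and second line $\{1,2\}$, and let $v_0=1$. Two of the four solutions have the following leading terms.

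| Edges of $F$ | $v_1$ | $v_2$ | $u_1$ | $u_2$ |
|---|---|---|---|---|
| $10',\,11',\,12',\,22'$ | $4\mathbf i\,t^{-3/2}$ | $-2\mathbf i\,t^{-5/4}$ | $-\frac14t^{1/2}$ | $-\frac12t^{1/4}$ |
| $10',\,11',\,21',\,22'$ | $4\mathbf i\,t^{-3/2}$ | $-\frac83\mathbf i\,t^{-7/4}$ | $-\frac34t^{1/2}$ | $\frac38t^{3/4}$ |

The other two are their images under $(v,u)\mapsto(u^*,v^*)$.

### 4.2. Generic networks

The route through Bernshtein's theorem also gives information about generic coefficients. This can be recovered from Theorem 1 by standard arguments, even within smaller families of networks.

**Corollary 6.** *Let $\mathcal L$ be a real vector space of pairs $(Y,S)$, with $Y$ vanishing outside $E$, that contains a pair from Theorem 1(B). For almost every pair in $\mathcal L$, the system (1) has exactly $\beta_G$ isolated solutions in $\mathbb T$. If $\beta_G>0$, it has no other solutions in $\mathbb T$.*

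For instance, $\mathcal L$ may consist of all pairs, of those with $Y$ symmetric, or of those with $Y$ symmetric and purely imaginary.

*Proof.* Choose coordinates $\xi\in\mathbb R^\ell$ on $\mathcal L$. All coefficients of (1), conjugated or not, are linear forms in $\xi$, so the system makes sense for $\xi\in\mathbb C^\ell$. Let $W$ be the set of $\xi\in\mathbb C^\ell$ that give at least $\beta_G$ nonsingular solutions in $\mathbb T$. By Chevalley's theorem, which says that projections of constructible sets are constructible, $W$ is constructible. It has an interior point by Theorem 1(B) and the implicit function theorem. Its complement therefore lies in the zero set of a nonzero polynomial, which meets $\mathbb R^\ell$ in a null set. Together with Theorem 1(A), this proves the first claim.

Now let $\beta_G>0$, let $P$ be the system for some $\xi\in W$, and suppose that it has a further zero $\zeta\in\mathbb T$. Take a forest from Lemma 3 and put $R_p=z_pz_{\pi(p)}-\zeta_p\zeta_{\pi(p)}$, where $\zeta_0=\zeta_{0'}=v_0$. Then $\zeta$ is a nonsingular zero of $R$, and hence of $P+\varepsilon R$ for all but finitely many $\varepsilon$. For small $\varepsilon\neq0$ the other $\beta_G=\mu_G$ zeros persist. This contradicts Lemma 2. ∎

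## 5. Conclusion and Outlook

The attainability theorem of Chen and Mehta comes down to the fact that, in a rooted forest, every vertex other than a root has exactly one parent. Because of this, each cell of the adjacency polytope contributes one unit of normalized volume, one unit of mixed volume and one solution. The conjugacy constraints need no separate treatment, since the matrix (2) satisfies them from the start.

Two questions are not addressed here. If some injections are required to vanish, the bound $\mu_G$ still holds, but the Newton polytopes shrink, and the construction says nothing about their mixed volume. Also, the solutions we construct do not satisfy $u=v^*$, so they do not determine the maximum number of physical solutions.

## Appendix A. Mixed volume

For polytopes $K_1,\dots,K_m\subset\mathbb R^m$, the volume of $\lambda_1K_1+\dots+\lambda_mK_m$ is a polynomial in $\lambda_1,\dots,\lambda_m\ge0$. The **mixed volume** $\operatorname{MV}(K_1,\dots,K_m)$ is its coefficient of $\lambda_1\cdots\lambda_m$. It is nonnegative, and it is monotone under inclusion in each argument [13, §5.1]. Directly from the definition,

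$$
\operatorname{MV}(K,\dots,K)=m!\operatorname{vol}(K),\qquad \operatorname{MV}([\mathbf 0,\mathbf b_1],\dots,[\mathbf 0,\mathbf b_m])=|\det(\mathbf b_1,\dots,\mathbf b_m)| .
$$

## Appendix B. Two local facts

Let $\zeta$ be a zero of a polynomial map $P:\mathbb C^m\to\mathbb C^m$. It is **nonsingular** if the Jacobian matrix of $P$ at $\zeta$ is invertible.

*Implicit function theorem.* If $\zeta$ is nonsingular, then it is isolated. Every sufficiently small perturbation of the coefficients, in bounded degree, has a nonsingular zero that tends to $\zeta$ as the perturbation tends to zero.

*Local openness.* If $\zeta$ is isolated, then $P$ maps every neighborhood of $\zeta$ onto a neighborhood of $\mathbf 0$. This is the open mapping theorem for finite holomorphic maps [7, Ch. 5, §2].
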